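# Anytime Causal Discovery by Minimum Cuts, with an Optimal Number of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal discovery from conditional independence (CI) tests when latent confounders and selection bias may be present. We require that iteration $r$ condition on at most $r$ variables and return the most informative graph that such tests determine. The ICD algorithm of Rohekar et al. was designed to achieve this without exhaustive search. We show that an interrupted run of ICD can assert a false causal relation, and that ICD can need exponentially many tests at bounded degree. We then give an algorithm that is sound and complete after every iteration. On $n$ variables and maximum degree $\Delta$, which it is not told, it performs $O(n^{\Delta+1}+4^\Delta n^4)$ tests. For every fixed $\Delta\ge3$ this is optimal up to a constant factor. Moreover, once $r$ reaches the largest number of possible parents of a node, each iteration is optimal on every individual input, up to a factor $n^4$. No algorithm has such a guarantee for all iterations.

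## 1 Introduction

Answering causal questions from observational data requires some knowledge of the causal graph. Under the causal Markov and faithfulness assumptions, CI relations identify a class of maximal ancestral graphs (MAGs), which is summarized by a partial ancestral graph (PAG) (Richardson and Spirtes, 2002; Zhang, 2008). Tests with large conditioning sets are costly and unreliable. It is therefore desirable to increase the set size gradually and to hold a correct PAG throughout.

Rohekar et al. (2020, 2021) proposed ICD for this purpose. The main theorem of the 2020 paper states that the returned PAG is sound, whichever iteration is the last. Its proof requires that a minimum-size separating set can be found by following certain paths from the tested nodes. This is not always so, and Section 4.1 gives an eleven-node counterexample to the theorem.

In this paper we obtain the intended guarantee by a different method, and strengthen it in three ways.

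1. Every intermediate PAG is complete as well as sound (Theorem 1).
2. The entire run takes $O(n^{\Delta+1})$ tests at fixed degree $\Delta\ge3$, although separating sets may need $\Omega(n)$ nodes. A lower bound matches this (Theorem 2(a), Proposition 3).
3. Beyond a threshold that is read from the current PAG, an iteration costs at most $n^4$ times what any anytime algorithm has already spent on the same input. No sparsity is assumed here (Theorem 2(b)).

## 2 Related Work

FCI (Spirtes et al., 2000), with the rules of Zhang (2008), is sound and complete but may need exponentially many tests. RFCI (Colombo et al., 2012) is faster and incomplete. FCI+ (Claassen et al., 2013) is complete and uses $O(n^{2\Delta+4})$ tests when given $\Delta$. L-MARVEL (Akbari et al., 2021) has a bound exponential in the size of a district and its parents, which can be large at bounded degree. Franquesa Monés et al. (2026) give bounds in terms of undirected cliques, assuming no hidden variables. Neither FCI+ nor these last two methods ties the conditioning set size to a sequence of complete intermediate outputs.

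Spirtes (2001) introduced anytime causal discovery. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) study what sets of size at most $r$ reveal about a DAG, using exhaustive search with $O(n^{r+2})$ tests. Schubert et al. (2025) showed that a truncated search over adjacent nodes can misorient edges. They restore sound non-ancestor information for DAGs without hidden variables. Our counterexample shows that the wider search of ICD fails too.

Several of our ingredients come from earlier work. Lemmas 1 and 2 extend Kocaoglu's closure to MAGs and to arbitrary subset-closed families. Resolving pairs in ancestral order after guessing their adjacent ancestors is the idea behind FCI+. Deleting one edge from an equivalence class follows Chickering (2002), and computing separators by cuts follows Tian et al. (1998). To our knowledge, no earlier algorithm is both complete at every iteration and polynomial at bounded degree.

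## 3 Anytime Discovery of Causal Relations by Minimum Cuts

We first fix notation and the published facts that we use. We then describe the algorithm, prove it correct, and count its tests.

### 3.1 Preliminaries

Let $\mathcal D$ be a causal DAG with observed, latent and selection variables $\mathbf O,\mathbf L,\mathbf S$, and let $n=|\mathbf O|\ge2$. Its MAG is $M$. The oracle $\mathrm{Ind}(A,B\mid Z)$ reports whether $Z$ m-separates the nodes $A$ and $B$ in $M$. An edge $AB$ of $M$ has a tail at $A$ exactly when $A\in\mathrm{An}_{\mathcal D}(\{B\}\cup\mathbf S)$. Every MAG arises from some causal DAG (Richardson and Spirtes, 2002).

For an ancestral graph $G$ we use the following notation.

- $\mathrm{un}(G)$ is the set of endpoints of undirected edges.
- $\mathrm{In}(X)=\mathrm{An}(X)\cup\mathrm{un}(G)$. A set $W$ is *initial* if $\mathrm{In}(W)=W$.
- $\mathrm{Tl}(B)$ is the set of parents and undirected neighbors of $B$.
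- A *separator* is an m-separating set, and $\kappa_G(A,B)$ is the minimum size of a separator of $A,B$.
- A *collider path* is a path whose interior nodes are all colliders. A single edge qualifies.

Two graphs *agree on* $Z$ if $Z$ separates the same pairs in both. We write $\equiv$ for Markov equivalence, and call any MAG equivalent to $H$ a *member* of $[H]$.

**Fact 1** (Richardson and Spirtes, 2002, Lemma 3.13 and Theorem 3.18). Let $W=\mathrm{In}(\{A,B\}\cup Z)$. Every path that m-connects $A,B$ given $Z$ lies in $W$. The set $Z$ is a separator exactly when it disconnects $A$ from $B$ in the *augmented graph* on $W$, which joins the ends of every collider path of $G[W]$.

The original statement uses the anterior set. The other nodes of $W$ have no edges to that set, so they make no difference. Three consequences follow.

- **(1a)** If $W$ is initial, then $G$ and $G[W]$ have the same separations within $W$.
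- **(1b)** If $Z$ separates $A,B$, so do $Z\cap\mathrm{In}(A,B)$ and $\mathrm{In}(\{A,B\}\cup Z)\setminus\{A,B\}$. Hence $A,B$ are separable exactly when no collider path joins them within $\mathrm{In}(A,B)$, and then $\mathrm{In}(A,B)\setminus\{A,B\}$ separates them. Their minimum separators are the minimum vertex cuts in the augmented graph on $\mathrm{In}(A,B)$.
- **(1c)** If $A\in\mathrm{In}(B)$ is not adjacent to $B$, then $\mathrm{Tl}(B)$ separates them.

We also use the walk form of m-connection (Koster, 2002). Two nodes are connected given $Z$ exactly when some walk between them is *open*, meaning that its colliders are in $Z$ and its non-colliders are not.

Call a path $\langle A,q_1,\dots,q_k,x,B\rangle$ *discriminating* for $x$ if $A,B$ are nonadjacent and each $q_i$ is a collider on the path and a parent of $B$. We allow $k=0$, which gives the unshielded triples.

**Fact 2** (Spirtes and Richardson, 1996; Ali et al., 2009). In a MAG, if $x$ is a collider on such a path, it is in no separator of $A,B$. Otherwise it is in every separator, and $x\in\mathrm{Tl}(A)\cup\mathrm{Tl}(B)$. Two MAGs with the same skeleton are equivalent exactly when the discriminated node has the same collider status on every path that is discriminating in both.

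In particular, *two MAGs with the same skeleton are equivalent if every nonadjacent pair has a separator common to both.*

**Fact 3** (Zhang, 2008). Given the skeleton of a MAG and one separator per nonadjacent pair, the completed PAG and a member of its class can be computed in polynomial time. The orientation rules consult a separator only to ask whether it contains the node $x$ of a discriminating path between that pair.

**Definition 1 (closure).** Let $U\supseteq\mathrm{un}(G)$ be a set of nodes that have no arrowheads; by default $U=\mathrm{un}(G)$. To *insert* an edge $AB$ is to add it with a tail at $A$ exactly when $A\in\mathrm{An}(B)\cup U$, and likewise at $B$. Let $\mathcal F$ be a family of node sets that is closed under taking subsets. The *closure* $G_{\mathcal F}$ is obtained by inserting an edge between every nonadjacent pair that no set in $\mathcal F$ separates. We write $G_r$ when $\mathcal F$ consists of all sets of size at most $r$.

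**Definition 2 (anytime algorithm).** A deterministic algorithm is *anytime* if, for every $M$ and $r=0,\dots,n-2$, its iteration $r$ conditions on at most $r$ nodes per test and returns the completed PAG of $M_r$.

This is the output that exhaustive search gives, and the one that ICD aims for.

**Definition 3 (possible parents and candidates).** Let $H$ be a MAG. The set $\mathrm{PP}(B)$ consists of the nodes that lie in $\mathrm{Tl}(B)$ in some member of $[H]$. These are the neighbors of $B$ whose own end of the edge is not an arrowhead in the completed PAG. Put $p=\max_B|\mathrm{PP}(B)|$.

A *candidate* for an edge $AB$ of $H$ is a MAG $N$, with $A,B$ nonadjacent, that becomes a member of $[H]$ when $A\leftrightarrow B$ is added. Its *order* is $\kappa_N(A,B)$.

### 3.2 Proposed Algorithm

The algorithm keeps a skeleton, one recorded separator for each deleted edge, and the PAG $P$ computed from them. It starts from the complete graph. Possible parents, $p$ and candidates always refer to the current $P$.

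**Algorithm 1 (minimum-cut discovery).** Call `Iteration(r)` for $r=0,\dots,n-2$.

```
Sweep(Z):
    test Ind(X,Y|Z) for every current edge XY with X,Y outside Z
    delete the separated edges, record Z for them, recompute P

Probe(A,B,Z):
    if A,B are adjacent and Ind(A,B|Z): Sweep(Z)

Iteration(r):
    if p > r:                                        # screening
        for each node B and each r-set Z not containing B:
            if B has a neighbor outside Z:
                choose one, A, and Probe(A,B,Z)
        for each node B and each r-set Z not containing B:
            if PP(B) has a node outside Z:
                choose one, A, and Probe(A,B,Z)
    if p > r still holds:                            # fallback
        Sweep(Z) for every r-set Z
    else repeat:                                     # cut rounds
        list := empty
        for each edge AB and each subset R of PP(A) ∪ PP(B):
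            N := Build(A,B,R)
            if N is a candidate of order r whose class
                    is new for AB in this round:
                add (A, B, a minimum separator of A,B in N) to list
        Probe every entry of list
    until a round deletes no edge
    return P
```

`Build(A,B,R)` applies Fact 3 to the current skeleton without $AB$, using $R$ in place of a separator of $A,B$. The guess is discarded if the construction fails.

By Fact 2, the result $N$ is a candidate exactly when $A,B$ are separable in $N$, and $N+(A\leftrightarrow B)$ is ancestral and satisfies all recorded separations. This check, the comparison of classes and the minimum cut take polynomial time. None of them calls the oracle.

The set $R$ only selects a hypothesis about orientations. The set that is tested is a cut, and its nodes may be far from both $A$ and $B$.

### 3.3 Correctness

The proof uses three lemmas.

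**Lemma 1.** *Let $G'$ result from inserting $AB$ into an ancestral graph $G$. Then $G'$ is ancestral, $U$ still satisfies Definition 1, and all sets $\mathrm{An}(X)\cup U$ are unchanged. If no subset of $Z$ separates $A,B$ in $G$, then $G$ and $G'$ agree on $Z$.*

*Proof.* Up to symmetry, the new edge has one of three forms:

- $A-B$, with both ends in $U$;
- $A\leftrightarrow B$, with neither end in $U$ or an ancestor of the other;
- $A\to B$, with $B\notin U$, where $A$ is already an ancestor of $B$ or lies in $U$.

The first three claims are immediate in each case.

For the last claim, it suffices to replace each use of the new edge on an open walk by an open walk of $G$ with the same end marks. The set $Z'=(Z\cap\mathrm{In}(A,B))\setminus\{A,B\}$ does not separate $A,B$. So some path within $\mathrm{In}(A,B)$ connects them given $Z'$. Its non-colliders avoid $Z$. At each collider outside $Z$, add a detour down a directed path to the first node of $Z$ and back. This gives an open walk $\omega$ with the same end marks as the path.

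If the new edge has an arrowhead at $A$, then $A$ has no undirected edge and no child in $\mathrm{In}(A,B)$. So $\omega$ has an arrowhead at $A$. If $A\in U$, both have a tail at $A$. The same holds at $B$.

The only case left is a new edge $A\to B$ with a directed path $\delta$ from $A$ to $B$ in $G$. Here $A\notin Z$, because the edge occurs on an open walk. If the interior of $\delta$ avoids $Z$, use $\delta$. Otherwise follow $\delta$ to its first node in $Z$, return to $A$, and continue along $\omega$. ∎

**Lemma 2.** *The closure $M_{\mathcal F}$ is a MAG that agrees with $M$ on every set in $\mathcal F$. Its class does not depend on $U$. If a MAG $N$ agrees with $M$ on $\mathcal F$, then $N_{\mathcal F}\equiv M_{\mathcal F}$. Enlarging $\mathcal F$ can only shrink the sets of possible parents.*

*Proof.* Insert the edges one at a time. Since $\mathcal F$ is closed under subsets, Lemma 1 preserves agreement on $\mathcal F$ at each step. Every pair left nonadjacent has a separator in $\mathcal F$, so the result is maximal. The skeleton and these separators depend only on the oracle's answers on $\mathcal F$. Fact 2 therefore gives both equivalence claims.

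Finally, let $\mathcal F\subseteq\mathcal F'$. Any member $N$ of $[M_{\mathcal F'}]$ is a subgraph of $N_{\mathcal F}$, which is a member of $[M_{\mathcal F}]$. ∎

During iteration $r$, let $\mathcal F$ consist of all sets of size less than $r$ and all sets swept so far. This family is closed under subsets. Put $H=M_{\mathcal F}$. Call an edge $AB$ of $H$ *pending* if $\kappa_M(A,B)=r$.

**Lemma 3.** *Suppose that a cut round starts with the completed PAG of $H$, with recorded separators in $\mathcal F$, and with $p\le r$. Then it deletes every pending edge $AB$ for which $|\mathrm{In}_M(A,B)|$ is smallest.*

*Proof.* Let $G$ be any MAG that agrees with $M$ on $\mathcal F$. We claim that every edge inserted to form $G_{\mathcal F}$ is bidirected. Suppose an inserted edge $XY$ had a tail at $X$. By (1c), the set $\mathrm{Tl}_G(Y)\subseteq\mathrm{PP}(Y)\setminus\{X\}$ would separate $X,Y$. It has fewer than $r$ nodes and so lies in $\mathcal F$, a contradiction.

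Taking $G=M$ shows that $AB$ is bidirected in $H$. Let $W=\mathrm{In}_M(A,B)$. Both $W\setminus\{A\}$ and $W\setminus\{B\}$ are initial, so by minimality $AB$ is the only pending edge in $W$.

Let $N=H-AB$. Then $N[W]=M_r[W]$, and $W$ is initial in both graphs. By (1a), (1b) and Lemma 2, the minimum separators of $A,B$ are the same in $N$ and $M$. Thus $N$ is a candidate of order $r$.

Take one such separator $Z$, and let $R=Z\cap(\mathrm{PP}(A)\cup\mathrm{PP}(B))$. By Fact 2, a node discriminated between $A$ and $B$ in $N$ is in $R$ exactly when it is in $Z$. The recorded separators hold in $H$, hence in $N$. By Fact 3, `Build(A,B,R)` returns some $N^*\equiv N$.

Since $M\subseteq N\subseteq H$, the graph $N^*$ agrees with $M$ on $\mathcal F$. Hence $N^*_{\mathcal F}\equiv H$, and its one inserted edge is bidirected by the claim. So $N^*$ is a candidate of order $r$. The list therefore contains a minimum separator of a graph equivalent to $N$. That set separates $A,B$ in $M$, and the edge is deleted. ∎

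**Theorem 1.** *Algorithm 1 is anytime, and iteration $r$ conditions on exactly $r$ nodes in every test. After every sweep, $P$ is the completed PAG of $M_{\mathcal F}$, and the following hold.*

1. *(Soundness.) Every independence entailed by $P$ holds in $M$. A tail at $A$ on an edge $AB$ implies $A\in\mathrm{An}_{\mathcal D}(\{B\}\cup\mathbf S)$, and an arrowhead implies the opposite.*
2. *(Completeness.) No further edge can be deleted, and no circle can be resolved, from the answers to all tests whose conditioning sets lie in $\mathcal F$.*

*The final output is the completed PAG of $M$.*

*Proof.* Initially $\mathcal F$ is empty and $M_{\mathcal F}$ is complete. Sweeping $Z$ produces the skeleton of $M_{\mathcal F\cup\{Z\}}$, with separators that are valid in it. Fact 3 then gives its PAG.

The fallback leaves no pending edge. By Lemma 3, neither do the cut rounds. Indeed, the smallest value of $|\mathrm{In}_M(A,B)|$ over pending edges is at least 2 and increases in every round, so an iteration has at most $n$ rounds. Thus iteration $r$ ends with $M_{\mathcal F}=M_r$, and the invariant passes to the next iteration. At the end, $M_{n-2}=M$.

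Since $M\subseteq M_{\mathcal F}$, entailed independences are true. For the marks, form the closure with $U=\mathbf O\cap\mathrm{An}_{\mathcal D}(\mathbf S)$. Then $\mathrm{An}_M(B)\cup U=\mathbf O\cap\mathrm{An}_{\mathcal D}(\{B\}\cup\mathbf S)$, so every mark of this closure has the stated meaning. By Lemma 2, this closure is represented by $P$.

For completeness, every member of $[M_{\mathcal F}]$ is the MAG of a causal DAG and gives the same answers on $\mathcal F$. All members contain every edge of $P$, and each circle takes both values among them. ∎

### 3.4 Complexity and Efficiency Analysis

Fix a MAG $H$. Let $\sqsubseteq$ be the reflexive and transitive closure of the relation $u\in\mathrm{PP}(v)$. Thus $u\sqsubseteq v$ whenever $u$ is an ancestor of $v$ in some member.

**Lemma 4.** *For nonadjacent $X,Y$ there is a set $T\ni X,Y$ that is initial in every member of $[H]$ and such that $T\setminus\{X,Y\}$ separates $X,Y$. Hence no member has a collider path between $X$ and $Y$ whose interior nodes $u$ all satisfy $u\sqsubseteq X$ or $u\sqsubseteq Y$.*

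*Proof.* Start with $X$, $Y$ and any separator. Apply the operators $\mathrm{In}$ of the members in turn until the set stops growing. By (1b), separation is preserved at every step. The final set is downward closed under $\sqsubseteq$, and a collider path inside it would be connecting. ∎

The next lemma explains the screening passes.

**Lemma 5.** *Let $M$ have degree at most $\Delta$, and let $\mathcal F$ contain all sets of size less than $\Delta$. Suppose that all edges inserted to form $H=M_{\mathcal F}$ are bidirected. If $v\in\mathrm{PP}(B)$ is not adjacent to $B$ in $M$, then the set $D$ of neighbors of $B$ in $M$ separates $v$ from $B$.*

*Proof.* Ancestors are taken in $M$. Let $E$ be the set of nodes $w\sqsubseteq B$ joined to $B$ by an inserted edge. Then $v\in E$, and $E$ is disjoint from $\mathrm{In}(B)$. We use the following observation.

$(*)$ Let $w,w'\in E$. Suppose a collider path of $M[\mathrm{In}(w',B)]$ joins $y$ to $w$, avoids $B$, and has an arrowhead at $w$. Then $y\in D$ or $y\in E\cap\mathrm{An}(w')$.

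To see this, append $w\leftrightarrow B$. The colliders of the original path are ancestors of $w'$ or $B$. So all interior nodes of the extended path are $\sqsubseteq B$, and Lemma 4 makes $y$ adjacent to $B$ in $H$. If $y\notin D$, this edge is inserted. Then $y\notin\mathrm{In}(B)$, so $y\in\mathrm{An}(w')$, and hence $y\in E$.

*Step 1: for $w\in E$, we have $D\subseteq\mathrm{In}(w,B)$, and $D$ contains no descendant of $w$.*

Choose $w_0\in E\cap\mathrm{An}(w)$ with no proper ancestor in $E$. Within $\mathrm{In}(w_0,B)$, every edge at $w_0$ has an arrowhead there. Let $Y$ be the set of neighbors of $w_0$ in the augmented graph on $\mathrm{In}(w_0,B)$. By Fact 1, $B\notin Y$ and $Y$ separates $w_0,B$. Hence $Y\notin\mathcal F$, so $|Y|\ge\Delta$.

By $(*)$ and the choice of $w_0$, we have $Y\subseteq D$. Therefore $D=Y\subseteq\mathrm{In}(w_0,B)\subseteq\mathrm{In}(w,B)$. A descendant of $w$ in $D$ would be an ancestor of $w_0$ or of $B$. The first gives a directed cycle, and the second gives $w\in\mathrm{In}(B)$.

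*Step 2: $D$ separates $v$ from $B$.*

Suppose a path from $v$ to $B$ is connecting given $D$. By Step 1 it lies in $\mathrm{In}(v,B)$. Let $w$ be its last node in $E\cap\mathrm{An}(v)$, and let $y$ be the first later node outside $D$. The subpath from $w$ to $y$ is a collider path with interior in $D$.

If $y=B$, this subpath lies in $\mathrm{In}(w,B)$, contradicting (1b). Otherwise $(*)$ shows that it leaves $w$ through a tail. As $w\notin\mathrm{un}(M)$, the next node is a child of $w$. By Step 1 this child is not in $D$, so it is $y$.

Now $y\notin\mathrm{In}(B)$, so there is a directed path from $y$ to $v$. It avoids $B$, and it avoids $D$ by Step 1. Applying $(*)$ to its edges, backwards from $v$, gives $y\in E\cap\mathrm{An}(v)$. This contradicts the choice of $w$. ∎

To compare with other algorithms on a single input, we need a way to combine equivalent MAGs. The analysis of chords below adapts an argument of Ali et al. (2009).

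**Lemma 6.** *Let $H_1,H_2$ be members of $[H]$, and let $W$ be initial in $H_1$. There is a member $H_3$ in which $W$ is initial and $H_3[W]=H_2[W]$.*

*Proof.* Give the nodes of $W$ rank $\rho=0$. Give the other nodes distinct positive ranks that increase along the directed edges of $H_1$. Define $H_3$ on the common skeleton as follows. Inside $W$, copy $H_2$. On an edge $uv$ with $\rho(u)<\rho(v)$, put an arrowhead at $v$, and put a tail at $u$ exactly when $u\sqsubseteq v$. Then:

- (i) A tail at $u$ on $uv$ implies $u\sqsubseteq v$ and $\rho(u)\le\rho(v)$.
- (ii) An arrowhead at $u$ on $uv$, together with $u\sqsubseteq v$, implies $\rho(v)\le\rho(u)$.
- (iii) All arrowheads at a node $u$ occur together in one member: in $H_2$ if $u\in W$, and in $H_1$ otherwise.

By (i) and (ii), a directed or almost directed cycle would have constant rank, and so would lie in $H_2[W]$. By (iii), endpoints of undirected edges have no arrowheads. Thus $H_3$ is ancestral, and $W$ is initial in it.

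Take nonadjacent $X,Y$ and the set $T$ of Lemma 4, which is also initial in $H_3$. We show that $H_3[T]$ has no collider path between $X$ and $Y$. Then $T\setminus\{X,Y\}$ is a separator common to $H_3$ and $H$, and Fact 2 finishes the proof.

Suppose that $\langle v_0,\dots,v_m\rangle$ is a shortest such path. Every chord is directed out of an interior node, since otherwise it would give a shorter collider path. Call an interior index $i$ *bad* if $v_i$ is a non-collider on this path in some member. A bad index exists because $T\setminus\{X,Y\}$ is a separator in $H$.

For bad $i$, (iii) and Fact 2 imply that $v_{i-1},v_{i+1}$ are adjacent. Call $i$ *forward* if $v_{i-1}\to v_{i+1}$ in $H_3$, and *backward* otherwise.

Let $i$ be forward. Since $i$ is bad, $v_i\sqsubseteq v_{i-1}$ or $v_i\sqsubseteq v_{i+1}$. In both cases $v_i\sqsubseteq v_{i+1}$. Let $a\ge0$ be least such that $v_{a+1},\dots,v_{i-1}$ are all parents of $v_{i+1}$ in $H_3$.

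The nodes $v_a$ and $v_{i+1}$ are nonadjacent. A chord $v_a\to v_{i+1}$ would require $a>0$ and contradict the choice of $a$. The reverse chord would make $v_{a+1}$ an ancestor of $v_a$, against the arrowhead at $v_{a+1}$.

If no index strictly between $a$ and $i$ were bad, then $\langle v_a,\dots,v_{i+1}\rangle$ would be a collider path in the member that (iii) gives for $v_i$. This contradicts Lemma 4. So there is a nearest bad index $j<i$, and $v_j,\dots,v_{i-1}$ are parents of $v_{i+1}$. The mirror statement holds for backward indices.

It follows that the first bad index is backward and the last is forward. Choose consecutive bad indices $j<i$ with $j$ backward and $i$ forward. Then $v_j,\dots,v_{i-1}$ are parents of $v_{i+1}$, and $v_{j+1},\dots,v_i$ are parents of $v_{j-1}$. By (i) and (ii),
$$\rho(v_j)\le\rho(v_{i+1})\le\rho(v_i)\le\rho(v_{j-1})\le\rho(v_j).$$
These ranks are equal, hence zero, so the subpath from $v_{j-1}$ to $v_{i+1}$ lies in $W$. In $H_2$ it is a collider path whose interior nodes are ancestors of its ends. By (1b), its ends are adjacent.

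This chord is directed. If $v_{j-1}\to v_{i+1}$, then $v_i$ is an ancestor of $v_{i+1}$, against the arrowhead at $v_i$. The other direction fails in the same way at $v_j$. ∎

Call a set *feasible* if it is initial in some member of $[H]$. If $W$ is initial in $H_1$ and $W'$ is initial in $H_2$, then $W\cap W'$ is initial in the graph $H_3$ of Lemma 6. Hence every set $X$ has a smallest feasible superset, which we denote by $\mathrm{hull}(X)$.

**Lemma 7.** *Fix an edge $AB$ of $H$. Let $\mathcal K$ be a nonempty family that contains a minimum separator of $A,B$ for every candidate of order less than $r$. Then the candidates of order $r$ belong to at most $(n-1)|\mathcal K|$ equivalence classes.*

*Proof.* In this proof, separators and $\kappa$ refer to the pair $A,B$. All candidates inherit the separations of $H$. By Fact 2, two candidates with a common separator are therefore equivalent.

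Let $N$ be a candidate of order $r$, let $G=N+(A\leftrightarrow B)$, and let $I=\mathrm{In}_G(A,B)$. For each feasible $W$ with $\{A,B\}\subseteq W\subseteq I$, Lemma 6 gives a member in which $W$ is initial and which equals $G$ on $W$. Delete $A\leftrightarrow B$ from it to obtain $N_W$. We take $N_I=N$.

Passing to an induced subgraph creates no connecting path. With (1a), this gives:

$(\dagger)$ If $W\subseteq W'$ and $Z\subseteq W'$ is a separator in $N_{W'}$, then $Z\cap W$ is a separator in $N_W$.

By (1b), $I\setminus\{A,B\}$ is a separator in $N$. So $W\setminus\{A,B\}$ is one in $N_W$, and $N_W$ is a candidate. Applying $(\dagger)$ to a minimum separator, which inequivalent candidates cannot share, gives:

$(\ddagger)$ If $W\subseteq W'$ and $N_W\not\equiv N_{W'}$, then $\kappa_{N_W}<\kappa_{N_{W'}}$.

If $N_{\mathrm{hull}(A,B)}\equiv N$, then $\mathrm{hull}(A,B)\setminus\{A,B\}$ is a separator in $N$.

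Otherwise, among the sets $W$ with $N_W\not\equiv N$, choose one that maximizes $\kappa_{N_W}$. This order is less than $r$ by $(\ddagger)$. So $\mathcal K$ contains a minimum separator $Z\subseteq W$ of $N_W$. Put $W_1=\mathrm{hull}(\{A,B\}\cup Z)\subseteq W$. By $(\dagger)$, $N_{W_1}\equiv N_W$.

By Fact 2, some node $x$ is in every separator of one of $N,N_W$ and in no separator of the other. If it were in every separator of $N_W$, it would lie in $W\setminus\{A,B\}$, and so in the separator $I\setminus\{A,B\}$ of $N$. Hence $x$ is in every separator of $N$ and in none of $N_W$. In particular $x\in I$.

Put $W_2=\mathrm{hull}(\{A,B,x\}\cup Z)$, so that $W_1\subseteq W_2\subseteq I$. The separator $W_2\setminus\{A,B\}$ of $N_{W_2}$ contains $x$, so $N_{W_2}\not\equiv N_{W_1}$. By $(\ddagger)$, $\kappa_{N_{W_2}}>\kappa_{N_W}$. The choice of $W$ now forces $N_{W_2}\equiv N$. Thus $W_2\setminus\{A,B\}$ is a separator in $N$.

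Hulls depend only on $[H]$. So every candidate of order $r$ has a separator in one fixed list of at most $1+(n-2)|\mathcal K|$ sets. Each set in the list serves at most one class. ∎

**Theorem 2.**

**(a)** *If $M$ has degree at most $\Delta$, Algorithm 1 performs $O(n^{\Delta+1}+4^\Delta n^4)$ tests over all iterations. Its running time is polynomial for fixed $\Delta$. Every iteration $r>\Delta$ starts with $p\le\Delta$.*

**(b)** *Let $M$ be arbitrary, and suppose that iteration $r$ starts with $p\le r$. Let $\mathcal A$ be any anytime algorithm, and let $K$ be the number of distinct conditioning sets that it uses on $M$ in iterations $0,\dots,r-1$. Then iteration $r$ of Algorithm 1 performs at most*
$$n^4\min\{4^p,\;K\}$$
*tests.*

*Proof.* (a) We first show that $p\le\Delta$ after the screening stage of iteration $\Delta$. This is immediate if screening is skipped, so suppose it runs.

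Suppose an inserted edge $AB$ has a tail at $A$. By (1c), $\mathrm{Tl}_M(B)$ separates $A,B$. It must then have $\Delta$ nodes, so it is the entire neighborhood $D$ of $B$ in $M$. Every path from $B$ to a non-neighbor is blocked by $D$ at its second node. When the first pass reaches $(B,D)$, either no inserted edge remains at $B$, or the probe succeeds and the sweep deletes them all. So after the first pass all inserted edges are bidirected.

Lemma 5 now applies. Let $B$ be any node, with neighborhood $D$ in $M$. If $|D|<\Delta$, then $D\in\mathcal F$, and the lemma gives $\mathrm{PP}(B)\subseteq D$. If $|D|=\Delta$, the second pass reaches $(B,D)$ and deletes the edges to all possible parents outside $D$. Possible parents never reappear, by Lemma 2. Hence $p\le\Delta$ from then on.

The fallback therefore runs only for $r<\Delta$, at a cost of $O(n^{r+2})$. Screening runs only for $r\le\Delta$, with $O(n^{r+1})$ probes.

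Every successful probe deletes an edge, so the resulting sweeps cost at most $\binom n2^2$ tests in total. There are at most $\binom n2+n$ cut rounds in the whole run. Each has $p\le\Delta$, and so has at most $4^\Delta\binom n2$ guesses. Summing gives the bound. Each guess and each test needs only polynomial additional work.

(b) Iteration 0 starts with $p=n-1$, so $r\ge1$. Let $\mathcal K$ be the family of the $K$ sets used by $\mathcal A$. It is nonempty, since iteration 0 requires a test.

Consider any cut round, with current closure $H$. Let $N$ be a candidate for an edge $AB$, of order $s<r$. Suppose $\mathcal K$ contains no minimum separator of $A,B$ in $N$. The sets that $\mathcal A$ uses up to iteration $s$ have size at most $s$, so none of them contains such a separator.

By Lemma 1, $N$ agrees on those sets with $N+(A\leftrightarrow B)$, hence with $H$ and with $M$. So $\mathcal A$ returns the same graph after iteration $s$ on inputs $N$ and $M$. But $A,B$ are adjacent in $M_s$ and not in $N_s$, a contradiction.

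Thus Lemma 7 applies, and each round probes each edge at most $\min\{4^p,(n-1)K\}$ times. There are at most $n$ rounds. Including the sweeps, the number of tests is at most
$$n\binom n2\min\{4^p,(n-1)K\}+\binom n2^2\le n^4\min\{4^p,K\}.\qquad\blacksquare$$

In part (b), $\mathcal A$ may have unlimited computing power and may be designed with this particular $M$ in mind. It only has to be correct on all inputs.

## 4 Analytical Evaluation

We compare Algorithm 1 with existing methods and then with all anytime algorithms. Every comparison uses a perfect oracle.

### 4.1 Comparing with ICD and Exhaustive Search

At iteration $r$, ICD tests an edge using $r$ nodes that are reached from its endpoints by *PDS-paths* of length at most $r$. On such a path, every consecutive triple is a collider or a triangle. The 2021 version also requires that the paths stay in the conditioning set, and optionally that its nodes be possible ancestors of the tested pair. The next two propositions apply to both versions.

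**Proposition 1.** *There is a DAG on eleven nodes, with no latent or selection variables, on which ICD stopped after iteration 5 returns a false arrowhead.*

*Proof.* Take the edges
$$b\to c\to z,\qquad b\to d\to z,\qquad z\to o_j\to a,\qquad b\to y_i\leftarrow c,\qquad y_i\to a,$$
for $j=1,2$ and $i=1,\dots,4$. Moralization gives the following minimum separators.

| Nonadjacent pair | A minimum separator |
|---|---|
| $(c,d)$, $(y_i,d)$ | $\{b\}$ |
| $o_j$ and any non-neighbor | $\{z\}$ |
| $(y_i,y_k)$, $(y_i,z)$ | $\{b,c\}$ |
| $(b,z)$ | $\{c,d\}$ |
| $(d,a)$ | $\{b,c,z\}$ |
| $(z,a)$ | $\{b,c,o_1,o_2\}$ |
| $(b,a)$, $(c,a)$ | $Z=\{z,y_1,\dots,y_4\}$, which is unique |

Each set in the first six rows consists of ancestors of the pair. At the iteration equal to its size, its nodes are all still adjacent to one endpoint. By induction, ICD has the skeleton of $M_r$ and sound marks for $r\le4$. After iteration 4, the only extra edges are $ba$ and $ca$.

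In iteration 5, ICD deletes $ca$, because $Z$ consists of neighbors of $c$.

No PDS-path from $a$ or $b$ reaches $z$. Neither node is adjacent to $z$. The neighbors $c,d,o_1,o_2$ of $z$ are pairwise nonadjacent, so the last triple cannot be a triangle. It cannot be a collider either: $c$ and $d$ are parents of $z$, and the only other neighbor of $o_j$ is its child $a$.

Hence $ba$ remains. The triple $\langle c,b,a\rangle$ is now unshielded with $b\notin Z$, so ICD makes $b$ a collider. This asserts that $b$ is not an ancestor of $c$, although $b\to c$. ∎

This proposition concerns interrupted runs. It makes no claim about the final output of an uninterrupted run.

**Proposition 2.** *On some DAGs of degree at most 6 and in-degree at most 2, ICD performs at least $2^{n/2-1}$ tests.*

*Proof.* Take nodes $v_0,\dots,v_m$ with edges $v_i\to v_{i+1}$ and $v_i\to v_{i+2}$. For $1\le i<m$, add a node $t_i$ with parents $v_i,v_{i+1}$. Then $n=2m$.

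The skeleton is chordal and 2-connected, and there are no unshielded colliders. So ICD finds the skeleton in iteration 2 and leaves every mark a circle.

Each path $\langle v_1,\dots,v_{i+1},t_i\rangle$ is a PDS-path. Thus $\{v_2,\dots,v_m\}$, together with any subset of the $t_i$, is an admissible set for the true edge $v_0v_1$. Admissible sets of every smaller size also exist, so ICD does not stop early. It tests all $2^{m-1}$ of these sets. ∎

In particular, the bound $O(n^{2k})$ for in-degree $k$ stated by Rohekar et al. (2020) does not hold for ICD.

Exhaustive search is also exponential at bounded degree, because it cannot stop at a small set size. To see this, take the paths
$$A\leftrightarrow u_1\leftrightarrow\dots\leftrightarrow u_m,\qquad B\leftrightarrow v_1\leftrightarrow\dots\leftrightarrow v_m,$$
$$s_1\to\dots\to s_m\to B,\qquad t_1\to\dots\to t_m\to A,$$
and add $s_i\leftarrow u_i\leftarrow z_i\to v_i\to t_i$ for each $i$. This is a MAG of degree at most 4. By Fact 1, every separator of $A,B$ contains all $m=(n-2)/5$ nodes $z_i$.

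### 4.2 Comparing with Every Anytime Algorithm

The first lower bound uses a complete graph with one edge missing, a device also used by Mokhtarian et al. (2021).

**Proposition 3.** *For fixed $\Delta\ge2$, every anytime algorithm performs $\Omega(n^{\Delta+1})$ tests on some MAG of degree at most $\Delta$.*

*Proof.* Let $m\in\{n-1,n\}$ be even, with $m>\Delta$. Let $M$ be an undirected $\Delta$-regular, $\Delta$-connected graph on $m$ nodes (Harary, 1962), with one isolated node added if needed. No two of the $m$ nodes are separated by fewer than $\Delta$ nodes.

Among these nodes, choose $A,B$ and a disjoint set $Z$ of size $\Delta-1$. Form the complete DAG on the $m$ nodes in an order that starts with $Z,A,B$, and delete $AB$. Its only pairwise separation among these nodes is $A,B$ given $Z$.

Up to iteration $\Delta-1$, only that test distinguishes this DAG from $M$, and the required outputs differ. So all $\binom m2\binom{m-2}{\Delta-1}$ such tests must be performed on $M$. ∎

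With Theorem 2(a), **the worst-case number of tests for anytime discovery is $\Theta(n^{\Delta+1})$ for every fixed $\Delta\ge3$.**

Finally, no algorithm satisfies the instance-wise bound of Theorem 2(b) without a condition on $r$.

**Proposition 4.** *For every anytime algorithm and infinitely many $n$, there are a MAG, an iteration, and a second anytime algorithm that completes that iteration with a factor $2^{\Omega(n^{1/3})}$ fewer tests in total.*

*Proof.* Fix an even $r\ge4$, and let $Q=\{x_0,\dots,x_r,y_0,\dots,y_r\}$. A *link* is an undirected path with two new interior nodes. Form $\Gamma$ by joining every two $x$-nodes by $r+1$ links, doing the same for the $y$-nodes, and joining $x_i$ to $y_i$ by one link for $1\le i\le r$. Then $n=\Theta(r^3)$. Let $G$ be $\Gamma$ together with an undirected clique on $Q$.

For $J\subseteq\{1,\dots,r\}$, define
$$C_J=\{x_0\}\cup\{x_i:i\in J\},\qquad C'_J=\{y_0\}\cup\{y_i:i\notin J\},\qquad Z_J=Q\setminus(C_J\cup C'_J).$$
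Let $M^J$ be $G$ without the edges between $C_J$ and $C'_J$. The $r$-set $Z_J$ separates those pairs and is contained in each of their separators. By Lemma 2, $M^J$ agrees with $G$ on every other set of size at most $r$.

An anytime algorithm run on $G$ must therefore use every $Z_J$ by the end of iteration $r$. Among the sets $J$ of size $r/2$, fix the one for which the first use of $Z_J$ comes last. On $M^J$, the algorithm performs at least $\binom r{r/2}$ tests.

The second algorithm expects the input $M^J$. It switches to exhaustive search after any unexpected answer, and also after iteration $r$.

It first performs all $O(n^4)$ tests with at most two conditioning nodes. If the answers are as expected, the input $N$ satisfies $N_2\equiv G$. Every node of $G$ lies on a chordless four-cycle without colliders, and such a cycle must be undirected in an ancestral graph. Hence $N_2=G$. No link edge is missing from $N$, since its ends would then be separated by at most one node. So $\Gamma\subseteq N\subseteq G$.

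Suppose a set $Z$ of at most $r$ nodes separates two nodes of $Q$ in $N$. The remaining $x$-nodes stay mutually connected, as do the remaining $y$-nodes. So $Z$ contains exactly one node of each $x_i$–$y_i$ link, counting its ends. In particular, iterations $3,\dots,r-1$ need no tests.

Call $J'$ *valid* if $N$ has no edge between $C_{J'}$ and $C'_{J'}$. The test $\mathrm{Ind}(x_0,y_0\mid Z_{J'})$ decides validity. Valid sets are closed under union and intersection.

In iteration $r$, the algorithm tests all subsets and supersets of $J$. If $J$ is the only valid set among them, it is the only valid set at all. For any separator $Z$ as above, both $\{i\ge1:x_i\notin Z\}$ and $\{i\ge1:y_i\in Z\}$ are valid. Hence $Z=Z_J$, and the algorithm can correctly return the PAG of $M^J$.

It has used $O(n^4+2^{r/2})$ tests, against at least $\binom r{r/2}\ge2^r/(r+1)$ for the first algorithm. ∎

## 5 Conclusions

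A search along paths from the tested nodes can miss the smallest separating sets, and this makes interrupted output unsound. Computing conditioning sets as minimum cuts in candidate MAGs avoids the problem. The resulting algorithm is sound and complete after every iteration. It uses the optimal $\Theta(n^{\Delta+1})$ tests at fixed degree $\Delta\ge3$, and each iteration with $r\ge p$ is within a polynomial factor of the best anytime algorithm on every input.

These guarantees assume a perfect oracle. The instance-wise bound counts tests, while a cut round may still spend $4^p\,\mathrm{poly}(n)$ time on its guesses. Both lower-bound constructions in Section 4.2 use selection variables, and we leave open the optimal bounds when selection is excluded in advance.
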